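# The Cost of Beating Vote Counting in Learning from Independent Weak Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the independent weak label model, an instance of class $m$ receives its own label with probability $\alpha_m$ and each of the other $c-1$ labels with probability $\beta_m$. Cid-Sueiro, García-García and Santos-Rodríguez gave a convex loss, which amounts to counting votes, that is classification calibrated when all classes share the same rates $\alpha>\beta$. We determine how far this result extends to unknown class-dependent rates. For $c\ge5$, one convex loss with $5c$ outputs and a nonlinear link recovers the posterior whenever $\alpha_m>\beta_m$ and the $\beta_m$ are distinct. The statistical cost, however, is exponential. Suppose that each $\alpha_m-\beta_m$ is only known to lie in $[\delta,\Delta]$. From $O(\log c)$ weak labels drawn at a fixed instance, vote counting guarantees an excess risk close to $\rho=(\Delta-\delta)/(\Delta+\delta)$. We prove that guaranteeing $\rho-\varepsilon$ with probability $2/3$ takes $\exp(\Omega(\varepsilon^2c))$ weak labels, for every learner and **every** vector $\boldsymbol\beta$, even if $\boldsymbol\beta$ is revealed. If at most $k+1$ classes have positive posterior, it takes $\Omega(c^k)$ weak labels for fixed $k$ and $\varepsilon$. When the $\beta_m$ are unknown but $\Omega(1/c)$ apart, we give upper bounds of $\mathrm{poly}(c)\exp(O(\varepsilon^2c))$ for small $\varepsilon$, and of $O(c^k\log c)$, respectively. The lower bounds rest on a Bernstein inequality for arbitrary finite sets of points.

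## 1 Introduction

A weak label is a set of candidate classes, which may or may not contain the true one. Its distribution given the true class is described by a mixing matrix. When this matrix is known and has a left inverse, proper losses are well understood [3, 13, 17]. When it is unknown, one needs a single loss that works for a whole set of matrices. Cid-Sueiro, García-García and Santos-Rodríguez [4] studied these sets for linear transformations of conventional losses, and [2] gives sufficient conditions for a wider family of losses.

The default model proposed in [4] for an unknown mixing process is that of independent labels, with a detection rate $\alpha_m$ and a false positive rate $\beta_m$ for each true class $m$. Theorem 6 of [4] gives a classification calibrated (CC) loss for the two-parameter subfamily in which the rates do not depend on the class. This paper asks how much better one can do on the full family with $2c$ parameters.

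The model is a mixture of $c$ product distributions on $c$ bits, but general results on such mixtures do not answer the question. Generic identifiability [1] does not apply, because the model is a null set among all such mixtures. Guarantees based on separated components [8] would require $2c-1$ bits. Moment matching gives lower bounds for binomial and related mixtures [8, 12, 15, 16]. We use that method too, and the scale $\sqrt{c\log K}$ behind our results, where $K$ is the sample size, already appears in [15]. In those lower bounds the adversary chooses the components. Here the rates $\beta_m$ are given, possibly in the position most favourable to the learner, and we seek the exact risk that can be attained. Zhu et al. [18] show that ignoring label noise can be nearly minimax optimal, in a setting where the remaining error is due to non-identifiability. Our barrier holds in models where the posterior is identifiable.

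We prove the following.

1. If $\delta\le\alpha_m-\beta_m\le\Delta$, the loss of [4] guarantees an excess risk close to $\rho=(\Delta-\delta)/(\Delta+\delta)$. For $c\ge 5$ and distinct $\beta_m$, a different convex loss recovers the posterior exactly at the population level (Section 3).

2. For every $\boldsymbol\beta$, improving the guarantee to $\rho-\varepsilon$ requires $\exp(\Omega(\varepsilon^2c))$ samples. No bounded loss can certify such an improvement unless it is optimized to exponential accuracy (Section 4).

3. For separated rates, the exponents in these bounds have the right order. The best guarantee from $K$ samples is $\rho-\Theta(\sqrt{\log K/c})$ over a range of $K$ that runs from polynomial to exponential in $c$. For posteriors on $k+1$ classes, with $k$ fixed, any fixed guarantee in $(0,\rho)$ costs $c^k$ samples up to a logarithmic factor (Section 5).

As in [4], the analysis is conditional on the instance. All sample bounds refer to guarantees that hold with probability $2/3$.

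## 2 Formulation

### 2.1 Notation

The classes are $1,\dots,c$, and $\mathbf e_m$ is the $m$-th unit vector. A weak label is a vector $\mathbf z\in\{0,1\}^c$. It has $|\mathbf z|$ ones, and $\mathbf z_{-m}$ is $\mathbf z$ with coordinate $m$ removed. We write $\mu_b^n$ for the law of $n$ independent Bernoulli$(b)$ bits, and $\mu_b=\mu_b^c$. The imaginary unit is $\iota$, and logarithms are natural.

### 2.2 Learning from Independent Weak Labels

Fix an instance, with posterior class probabilities $\boldsymbol\eta$. The independent label model (eq. (10) of [4], written as a normalized product) has the mixing matrix $\mathbf M_{\alpha\beta}$ with columns

$$
P(\mathbf z\mid m)=\alpha_m^{z_m}(1-\alpha_m)^{1-z_m}\prod_{j\ne m}\beta_m^{z_j}(1-\beta_m)^{1-z_j}. \tag{1}
$$

A *model* is a pair $(\mathbf M_{\alpha\beta},\boldsymbol\eta)$, and its *law* is $p=\mathbf M_{\alpha\beta}\boldsymbol\eta$. We call $\alpha_m-\beta_m$ the *gain* of class $m$, and we put $w_m=\eta_m(\alpha_m-\beta_m)$. Since (1) is affine in $\alpha_m$,

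$$
p(\mathbf z)=\sum_m\eta_m\,\mu_{\beta_m}(\mathbf z)+\sum_m w_m(2z_m-1)\,\mu^{c-1}_{\beta_m}(\mathbf z_{-m}). \tag{2}
$$

For $i\ne j$, let $\mathbf u\in\{0,1\}^{c-2}$ denote the remaining coordinates. Classes other than $i$ and $j$ treat $z_i$ and $z_j$ symmetrically, so

$$
p(z_i=1,z_j=0,\mathbf u)-p(z_i=0,z_j=1,\mathbf u)=w_i\,\mu^{c-2}_{\beta_i}(\mathbf u)-w_j\,\mu^{c-2}_{\beta_j}(\mathbf u). \tag{3}
$$

Throughout, $0<\delta<\Delta<1$ and

$$
\rho=\frac{\Delta-\delta}{\Delta+\delta},\qquad\text{so that}\qquad(1+\rho)\delta=(1-\rho)\Delta. \tag{4}
$$

For $\boldsymbol\beta\in[0,1-\Delta]^c$, let $\mathcal Q(\boldsymbol\beta)$ be the set of matrices $\mathbf M_{\alpha\beta}$ with all gains in $[\delta,\Delta]$. For $0<\zeta\le1-\Delta$, let $\mathcal Q_\zeta$ be the union of the sets $\mathcal Q(\boldsymbol\beta)$ over all $\boldsymbol\beta$ with $|\beta_i-\beta_j|\ge\zeta/c$ for $i\ne j$. A learner designed for $\mathcal Q(\boldsymbol\beta)$ knows the false positive rates. A learner designed for $\mathcal Q_\zeta$ knows only that they are separated.

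### 2.3 Regret and Sample Complexity

The *regret* of class $j$ is its conditional excess risk, $\max_i\eta_i-\eta_j$.

**Definition 1 (Sample complexity).** For $1\le k\le c-1$, let $K(\mathcal Q,k,r)$ be the least $K$ for which some, possibly randomized, rule has the following property. For every $\mathbf M\in\mathcal Q$ and every $\boldsymbol\eta$ with at most $k+1$ nonzero entries, given $K$ independent weak labels with law $\mathbf M\boldsymbol\eta$, the rule returns a class of regret at most $r$ with probability at least $2/3$. If there is no such $K$, the value is $\infty$.

Taking $k=c-1$ places no restriction on the posterior. Lower bounds on this quantity also hold for distribution-free learning with features, since the feature distribution may be a point mass.

## 3 Losses for Class-Dependent Rates

### 3.1 Vote Counting

The loss in Theorem 6 of [4] is $\Psi(\mathbf z,\mathbf f)=\sum_jz_j\tilde\Psi(\mathbf e_j,\mathbf f)$, where $\tilde\Psi$ is a conventional CC loss. Its empirical risk weights each class by the number of weak labels that contain it. The minimizer therefore predicts the class with the most votes whenever that class is unique. We call this rule *vote counting*, with ties broken arbitrarily.

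**Theorem 1.** *For every $\boldsymbol\beta$, every $\mathbf M\in\mathcal Q(\boldsymbol\beta)$ and every $\boldsymbol\eta$, vote counting on $K\ge8\log(6c)/(\varepsilon\Delta)^2$ weak labels has regret at most $\rho+\varepsilon$ with probability at least $2/3$.*

*Proof.* Since $\delta\eta_m\le w_m\le\Delta\eta_m$, for $i\ne j$ we have

$$
\eta_i-\eta_j=\rho(\eta_i+\eta_j)+\frac{2(\delta\eta_i-\Delta\eta_j)}{\Delta+\delta}\le\rho(\eta_i+\eta_j)+\frac{2(w_i-w_j)}{\Delta+\delta}. \tag{5}
$$

By (1), $\mathbb E z_j=w_j+\sum_m\eta_m\beta_m$. By Hoeffding's inequality, with probability at least $2/3$ all $c$ vote frequencies are within $\varepsilon\Delta/4$ of their means. The winner $j$ then satisfies $w_i-w_j\le\varepsilon\Delta/2$ for all $i$, and (5) gives the claim. ∎

### 3.2 A Convex Loss for Distinct Rates

The calibration condition of [4] cannot remove the bias $\rho$ when all rates are unknown. That condition asks for a virtual label matrix $\tilde{\mathbf Y}$ with $\tilde{\mathbf Y}\mathbf M=\lambda\mathbf I+\mathbb 1\mathbf v^\top$, where $\lambda>0$ and $\mathbf v$ may depend on $\mathbf M$. Suppose it held on an open set of parameters $(\boldsymbol\alpha,\boldsymbol\beta)$. On that set,

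$$
\mathbb E[\tilde y_1-\tilde y_2\mid m=1]=\lambda=\mathbb E[\tilde y_2-\tilde y_1\mid m=2].
$$

The left side is a polynomial in $(\alpha_1,\beta_1)$ and the right side is a polynomial in $(\alpha_2,\beta_2)$, so both are the same constant. Evaluating them at zero gives $\lambda=-\lambda$, a contradiction.

Additional outputs and a nonlinear link overcome this obstruction. Let $\mathbf T(\mathbf z)\in\mathbb R^{5c}$ list the statistics $z_j|\mathbf z|^l$ for $1\le j\le c$ and $0\le l\le3$, together with the indicators $1[|\mathbf z|=n]$ for $1\le n\le c$.

**Theorem 2.** *Let $c\ge5$ and $\Psi(\mathbf z,\mathbf f)=\|\mathbf f-\mathbf T(\mathbf z)\|_2^2$. There is a map $\psi$, depending only on $c$, with the following property. In every model with $\alpha_m>\beta_m$ for all $m$ and pairwise distinct $\beta_m$, the minimizer $\mathbf f^*$ of the expected loss satisfies $\psi(\mathbf f^*)=\boldsymbol\eta$.*

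*Proof.* The minimizer is $\mathbb E\,\mathbf T$. It suffices to show that two such models with the same $\mathbb E\,\mathbf T$ have the same posterior. We mark the second model with primes. By (3), for $0\le l\le3$,

$$
\mathbb E\Big[(z_i-z_j)\tbinom{|\mathbf z|-1}{l}\Big]=\tbinom{c-2}{l}\big(w_i\beta_i^l-w_j\beta_j^l\big).
$$

The left side is determined by $\mathbb E\,\mathbf T$, and $\binom{c-2}{l}\neq0$.

Write $[b]$ for the unit mass at $b$. The signed measures $w_i[\beta_i]-w_j[\beta_j]$ and $w_i'[\beta_i']-w_j'[\beta_j']$ agree on all cubics and have at most four atoms between them, so they are equal. As $\beta_i\ne\beta_j$ and $\beta_i'\ne\beta_j'$, comparing positive parts gives $w_i[\beta_i]=w_i'[\beta_i']$.

Hence $\mathbf w=\mathbf w'$, the two posteriors have the same support $\mathcal S$, and $\beta_m=\beta'_m$ on $\mathcal S$. By (2), $p-p'=\sum_{m\in\mathcal S}(\eta_m-\eta_m')\mu_{\beta_m}$. The distribution of $|\mathbf z|$ is the same under $p$ and $p'$. Taking expectations of $\binom{|\mathbf z|}{l}$ gives

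$$
\sum_{m\in\mathcal S}(\eta_m-\eta'_m)\beta_m^l=0,\qquad0\le l\le c-1.
$$

This Vandermonde system forces $\boldsymbol\eta=\boldsymbol\eta'$. ∎

The assumption of distinct rates cannot be dropped. If $\beta_i=\beta_j$, give one of these classes posterior $(1+\rho)/2$ and gain $\delta$, and give the other posterior $(1-\rho)/2$ and gain $\Delta$. By (2) and (4), exchanging their roles leaves the law unchanged.

## 4 Lower Bounds

We now show that the ambiguity just described persists, up to an exponentially small error, however the rates are placed. The idea is to exchange two classes with neighbouring rates, and to hide the exchange with a small amount of posterior mass on other classes.

### 4.1 A Bernstein Inequality for Finite Sets

We need two neighbouring rates that no bounded polynomial of low degree can separate. For equally spaced points, statements of this type go back to Paturi [11]. The Bernstein inequality for general compact sets [14] concerns interior points, so it does not apply to finite sets. The next lemma has no spacing assumption. Its proof adapts the classical zero-counting proof of Bernstein's inequality, due to M. Riesz and de la Vallée Poussin.

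**Lemma 1.** *Let $k\ge1$ and $0<\theta<1$, and let $x_1<\dots<x_N$ be real numbers with $N\ge40k/\theta$. There is an index $j$ such that every real polynomial $P$ of degree at most $k$ satisfies*

$$
|P(x_{j+1})-P(x_j)|\le\theta\max_l|P(x_l)|.
$$

*Proof.* Write $\|P\|=\max_l|P(x_l)|$. Let $n$ be the least odd integer with $n\ge2\pi/\theta$, and put $D=nk$. Then $n<9/\theta$, so $N-1>4D$.

Let $T$ be the monic polynomial of degree $D$ with least norm, rescaled so that $\|T\|=1$. By Chebyshev's alternation theorem, which holds on finite sets [5, Ch. 3], $T$ takes the values $\pm1$ alternately at $D+1$ of the points. The polynomial $T^2-1$ has at most $2D$ zeros, and each belongs to at most two consecutive pairs. So there is a $j$ with $|T(x_j)|<1$ and $|T(x_{j+1})|<1$.

Suppose that $\|P\|=1$ and that $u=P(x_j)$ and $v=P(x_{j+1})$ satisfy $|v-u|>\theta$. Since $n$ is odd, $V(y)=\sin(n\arcsin y)$ is a polynomial of degree $n$, bounded by one on $[-1,1]$. Define

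$$
S(x)=V\Big(\sin\frac{\pi}{2n}\cdot\frac{2P(x)-u-v}{v-u}\Big).
$$

At every $x_l$, the argument of $V$ has absolute value at most $2\pi/(n\theta)\le1$. Thus $\deg S\le D$, $\|S\|\le1$, $S(x_j)=-1$ and $S(x_{j+1})=1$.

Choose $\sigma<1$ larger than $|T(x_j)|$ and $|T(x_{j+1})|$. The polynomial $T\pm\sigma S$ has the sign of $T$ at the $D+1$ alternation points, and the sign of $\pm S$ at $x_j$ and $x_{j+1}$. No alternation point lies in $[x_j,x_{j+1}]$. For one choice of sign, therefore, $T\pm\sigma S$ alternates strictly at $D+3$ points. This is impossible for a polynomial of degree at most $D$. ∎

**Lemma 2.** *Under the hypotheses of Lemma 1, there is a vector $\boldsymbol\nu\in\mathbb R^N$ with at most $k+1$ nonzero entries, and there are indices $i\neq j$, such that*

$$
\|\boldsymbol\nu\|_1=1,\qquad\sum_m\nu_mx_m^l=0\quad(0\le l<k),\qquad\nu_i\ge\tfrac12-\theta,\qquad-\nu_j\ge\tfrac12-\theta.
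$$

*Proof.* Let $i,j$ be the consecutive indices given by Lemma 1. By the Hahn–Banach theorem, there is a vector $\boldsymbol\xi$ with $\|\boldsymbol\xi\|_1\le\theta$ such that $P(x_i)-P(x_j)=\sum_m\xi_mP(x_m)$ whenever $\deg P\le k$.

Consider the polytope defined by $\|\boldsymbol\nu\|_1\le1$ and the $k$ moment equations. It contains $(\mathbf e_i-\mathbf e_j-\boldsymbol\xi)/(2+\theta)$. The maximum of $\nu_i-\nu_j$ over the polytope is therefore at least $(2-\theta)/(2+\theta)\ge1-\theta>0$. Take a vertex $\boldsymbol\nu$ attaining this maximum. Necessarily $\|\boldsymbol\nu\|_1=1$.

If $\boldsymbol\nu$ had $k+2$ or more nonzero entries, some $\mathbf h\ne0$ supported on them would satisfy the moment equations and $\sum_m\operatorname{sign}(\nu_m)h_m=0$. Then $\boldsymbol\nu\pm t\mathbf h$ would lie in the polytope for small $t$, which is impossible at a vertex.

Finally, $\sum_m\nu_m=0$ gives $|\nu_m|\le1/2$ for all $m$. Together with $\nu_i-\nu_j\ge1-\theta$, this yields the last two inequalities. ∎

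### 4.2 The Cost of Beating Vote Counting

**Theorem 3.** *There is an absolute constant $C_0$ such that, for every $\boldsymbol\beta\in[0,1-\Delta]^c$, every $0<\varepsilon\le\rho$ and every integer $1\le k\le\varepsilon^2c/C_0$,*

$$
K\big(\mathcal Q(\boldsymbol\beta),k,\rho-\varepsilon\big)\ \ge\ \Big(\frac{\varepsilon^2c}{C_0k}\Big)^k. \tag{6}
$$

*In particular, if $\varepsilon^2c\ge3C_0$, then*

$$
K\big(\mathcal Q(\boldsymbol\beta),c-1,\rho-\varepsilon\big)\ \ge\ \exp\Big(\frac{\varepsilon^2c}{6C_0}\Big). \tag{7}
$$

*Proof.* We construct two models that have close laws and no acceptable class in common. If two rates coincide, the models described after Theorem 2 do this with identical laws. So assume that the rates are distinct.

*Choice of classes.* Put $\theta=\varepsilon/5$, $N=\lceil40k/\theta\rceil\le201k/\varepsilon$ and $h=4N/c$. For large $C_0$ we have $N\le c/4$.

Assume that at least $c/2$ of the rates lie in $[0,1/2]$. Otherwise make the following selection using $1-\beta_m$ in place of $\beta_m$; the estimates below are invariant under this reflection. The sorted rates in $[0,1/2]$ contain at least $c/(4N)$ disjoint runs of $N$ consecutive values. One of these runs spans an interval $[b,b']$ with

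$$
\sqrt{b'}-\sqrt b\le h. \tag{8}
$$

Apply Lemma 2 to this run, and extend $\boldsymbol\nu$ by zero to the other classes. Let $i$ and $j$ be the two distinguished classes.

*The two models.* Define

$$
\eta_m^\pm=|\nu_m|\pm\rho\nu_m,\qquad
\alpha_m^\pm=\begin{cases}\beta_m+\delta&\text{if }\pm\nu_m>0,\\ \beta_m+\Delta&\text{otherwise.}\end{cases}
$$

Both $\boldsymbol\eta^\pm$ are probability vectors with at most $k+1$ nonzero entries, and both matrices lie in $\mathcal Q(\boldsymbol\beta)$. We have $\eta_i^+\ge(1+\rho)(1/2-\theta)$. In the $+$ model, every class other than $i$ therefore has regret at least

$$
2\eta_i^+-1\ge\rho-4\theta>\rho-\varepsilon.
$$

In the $-$ model, the same holds for every class other than $j$.

By (4), $w_m^+=w_m^-=(1-\rho)\Delta|\nu_m|$. Let $q$ be the law of the model with posterior $(|\nu_m|)_m$ and all gains equal to $\Delta$. Then (2) gives

$$
p^\pm=(1-\rho)\,q+\rho\sum_m(|\nu_m|\pm\nu_m)\,\mu_{\beta_m}.
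$$

Set $\phi=\sum_m\nu_m\mu_{\beta_m}$. It follows that $p^+-p^-=2\rho\phi$ and $p^+\ge2\rho\nu_i\mu_{\beta_i}\ge\rho\mu_{\beta_i}/2$. The squared Hellinger distance $H^2=\sum_{\mathbf z}(\sqrt{p^+}-\sqrt{p^-})^2$ thus satisfies

$$
H^2\le2\|\phi\|_1,\qquad\text{and}\qquad H^2\le8\sum_{\mathbf z}\frac{\phi^2}{\mu_{\beta_i}}\quad\text{if }0<\beta_i<1. \tag{9}
$$

*Distance between the laws.* For $\mathcal S\subseteq\{1,\dots,c\}$, put

$$
\chi_{\mathcal S}(\mathbf z)=\prod_{l\in\mathcal S}(2z_l-1)\prod_{l\notin\mathcal S}\beta_i^{z_l}(1-\beta_i)^{1-z_l}.
$$

Expanding each Bernoulli factor around $\beta_i$ gives $\phi=\sum_{\mathcal S}a_{|\mathcal S|}\chi_{\mathcal S}$, where $a_l=\sum_m\nu_m(\beta_m-\beta_i)^l$. By Lemma 2, $a_l=0$ for $l<k$ and $|a_l|\le(b'-b)^l$ for all $l$.

We have $\|\chi_{\mathcal S}\|_1=2^{|\mathcal S|}$. When $0<\beta_i<1$, the functions $\chi_{\mathcal S}$ are also orthogonal for the weight $1/\mu_{\beta_i}$, with squared norms $(\beta_i(1-\beta_i))^{-|\mathcal S|}$. Hence

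$$
\|\phi\|_1\le\sum_{l\ge k}\binom cl2^l|a_l|,\qquad\sum_{\mathbf z}\frac{\phi^2}{\mu_{\beta_i}}=\sum_{l\ge k}\binom cl\frac{a_l^2}{(\beta_i(1-\beta_i))^l}. \tag{10}
$$

By (8), $b'-b\le h(2\sqrt b+h)$. There are two cases.

- If $\sqrt b\le h$, then $b'-b\le3h^2$, and we use the first formulas in (9) and (10).
- If $\sqrt b>h$, then $b'-b\le3h\sqrt b$ and $\beta_i(1-\beta_i)\ge b/2>0$, and we use the second formulas.

In both cases,

$$
H^2\le8\sum_{l\ge k}\binom cl(18h^2)^l\le8\sum_{l\ge k}x^l,\qquad x=\frac{18ech^2}{k}\le\frac{C_1k}{\varepsilon^2c},
$$

where $C_1=288e\cdot201^2$. Take $C_0=144C_1$. Then $x\le1/2$, and

$$
H^2\le16x^k\le\frac19\Big(\frac{C_0k}{\varepsilon^2c}\Big)^k. \tag{11}
$$

*Testing.* A successful rule outputs $i$ with probability at least $2/3$ in the $+$ model, and with probability at most $1/3$ in the $-$ model. The total variation distance between the two samples is at most $\sqrt{KH^2}$. Thus $KH^2\ge1/9$, which proves (6). For (7), take $k=\lfloor\varepsilon^2c/(3C_0)\rfloor\ge\varepsilon^2c/(6C_0)$. ∎

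The same pair of models limits the regret bound of any loss, whatever its number of outputs or its link, and whether or not it is convex.

**Corollary 1.** *Let $0<\varepsilon\le\rho$ and $\varepsilon^2c\ge3C_0$. Let $\Psi$ be a weak loss with values in $[0,1]$ on an arbitrary prediction space, with an arbitrary map from predictions to classes. For every $\boldsymbol\beta$, there are a model with $\mathbf M\in\mathcal Q(\boldsymbol\beta)$ and a prediction whose excess $\Psi$-risk is at most $\exp(-\varepsilon^2c/(12C_0))$, but whose regret exceeds $\rho-\varepsilon$.*

*Proof.* Let $t=\exp(-\varepsilon^2c/(12C_0))$, and take the two models used for (7). By (11), their laws are within $t/3$ in total variation. A prediction with excess $\Psi$-risk at most $t/3$ in the $+$ model therefore has excess $\Psi$-risk at most $t$ in both. Its class differs from $i$ or from $j$. ∎

We have not optimized $C_0$. The effect is already visible with a moderate number of classes.

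*Example 1 (One hundred classes).* Let $c=100$, $\beta_m=0.1+m/1000$, $\delta=0.2$ and $\Delta=0.8$, so that $\rho=0.6$. On classes $46,50,51,55$ take $\boldsymbol\nu=(-0.05,\,0.45,\,-0.45,\,0.05)$. The two posteriors on these classes are

$$
\boldsymbol\eta^+=(0.02,\,0.72,\,0.18,\,0.08),\qquad\boldsymbol\eta^-=(0.08,\,0.18,\,0.72,\,0.02).
$$

With $i=50$ we have $a_0=a_1=a_2=0$, $a_3=9\cdot10^{-9}$, and $|a_l|\le0.1\cdot0.005^l$ for $l\ge4$. The second sum in (10) is below $7\cdot10^{-9}$. By (9), any guarantee of regret below $0.54$ requires more than $10^6$ weak labels.

## 5 Tightness

For separated rates, Theorem 3 can be matched without knowing $\boldsymbol\beta$. From here on, $C$ denotes constants that depend only on $\delta$, $\Delta$ and $\zeta$, and that may change from line to line.

**Theorem 4.** *Let $c\ge10$.*

*(a) For $1\le k\le c-1$ and $0<r\le1$,*

$$
K(\mathcal Q_\zeta,k,r)\le\Big(\frac{Cc}{k}\Big)^k\,\frac{\log(c/r)}{r^2}.
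$$

*(b) For $0<\varepsilon\le1/C$,*

$$
K(\mathcal Q_\zeta,c-1,\rho-\varepsilon)\le Cc^5\exp(C\varepsilon^2c).
$$

*Proof.* The proof is given in the Appendix.

**Corollary 2.** *Fix $\delta$, $\Delta$ and $\zeta$, and let $c\to\infty$.*

*(a) For fixed $r>\rho$, we have $K(\mathcal Q_\zeta,c-1,r)=O(\log c)$. For fixed $0<r<\rho$, we have $K(\mathcal Q_\zeta,c-1,r)=e^{\Theta(c)}$.*

*(b) For fixed $k$ and fixed $0<r<\rho$, $K(\mathcal Q_\zeta,k,r)$ is $\Omega(c^k)$ and $O(c^k\log c)$.*

*(c) Let $r_K=\inf\{r:K(\mathcal Q_\zeta,c-1,r)\le K\}$. Uniformly for $c^6\le K\le e^{c/C}$,*

$$
r_K=\rho-\Theta\Big(\sqrt{\frac{\log K}{c}}\Big).
$$

*Proof.* The set $\mathcal Q_\zeta$ contains $\mathcal Q(\boldsymbol\beta)$ for $\beta_m=(m-1)\zeta/c$, so Theorem 3 applies to it. Parts (a) and (b) now follow from Theorems 1, 3 and 4(a).

For (c), first apply (7) with $\varepsilon^2=7C_0\log K/c$. It requires at least $K^{7/6}$ samples, so $r_K\ge\rho-\varepsilon$. Then apply Theorem 4(b) with $\varepsilon^2=\log K/(12Cc)$, where $C$ is the constant of that theorem. It uses at most $Cc^5K^{1/12}\le K$ samples, so $r_K\le\rho-\varepsilon$. The upper limit on $K$ keeps both values of $\varepsilon$ in their permitted ranges. ∎

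## 6 Conclusions

At the population level, calibration for independent labels extends from the two-parameter family of [4] to almost every choice of the $2c$ rates with positive gains, provided that $c\ge5$. At finite sample sizes, the original loss is very hard to improve. With gains in $[\delta,\Delta]$ and $\log c\ll K\le e^{o(c)}$, its guarantee $\rho+o(1)$ is optimal up to $o(1)$ for every vector of false positive rates.

The constant $\rho$ refers to guarantees at a fixed confidence level, and we have not determined the best expected regret of randomized rules. The upper bounds concern a single instance, and the rules in Theorem 4 are not claimed to be computationally efficient. The lower bounds do not exclude faster learning under further assumptions, such as one mixing matrix shared by instances with sufficiently varied posteriors.

## Appendix

### Auxiliary Results

**Lemma 3.** *Let $0<t\le1$. For models with $\mathbf M\in\mathcal Q_\zeta$ and at most $k+1$ nonzero posterior entries, $Ck\log(c/t)/t^2$ weak labels suffice to find, with probability at least $2/3$, a model of the same kind whose law $\hat p$ satisfies $\|\hat p-p\|_1\le t$.*

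*Proof.* Fix a set of $k+1$ classes that contains the support. If two models differ by at most $g$ in each of $\eta_m,\alpha_m,\beta_m$ on this set, their laws differ by at most $3cg$ in $\ell_1$. Choose one model from each nonempty cell of a grid of mesh $t/(18c)$, for each such set of classes. This gives a $(t/6)$-net of laws $p_1,\dots,p_J$ with $\log J\le Ck\log(c/t)$.

The minimum distance estimate of Yatracos [6, Ch. 6] selects $\hat p$ from this list with

$$
\|\hat p-p\|_1\le3\min_l\|p_l-p\|_1+4\max_{\mathcal A}|p_K^{\rm emp}(\mathcal A)-p(\mathcal A)|.
$$

Here $p_K^{\rm emp}$ is the empirical law, and $\mathcal A$ ranges over the at most $J^2$ sets $\{p_l>p_{l'}\}$. Hoeffding's inequality and a union bound complete the proof. ∎

The next lemma shows that not knowing $\boldsymbol\beta$ costs little.

**Lemma 4.** *Let $c\ge10$. Consider two models with matrices in $\mathcal Q_\zeta$, each with at most $k+1$ nonzero posterior entries, whose laws satisfy $\|p-p'\|_1\le t$. Then*

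$$
\max_m|w_m-w'_m|\le Ct,\qquad\Big\|\sum_m(\eta_m-\eta'_m)\,\mu_{\beta_m}\Big\|_1\le Ckt.
$$

*Proof.* Fix $i$. An interval of length $\zeta/10$ contains at most $c/10+1$ rates of either model. Since $4(c/10+1)<c$, there is a class $j$ such that both $\beta_j$ and $\beta'_j$ are at distance at least $\zeta/20$ from both $\beta_i$ and $\beta_i'$.

Put $A(b)=(b-\beta_j)(b-\beta_j')$. Let $L$ be the affine function that equals $1/A$ at $\beta_i$ and $\beta_i'$, taken to be constant if these points coincide. We have $|A|\ge(\zeta/20)^2$ at both points, and $A$ is $2$-Lipschitz on $[0,1]$. So the slope of $L$ is at most $2(20/\zeta)^4$ in absolute value, and $|L|\le C$ on $[0,1]$.

Subtract the identities (3) for the two models. The difference has $\ell_1$ norm at most $t$. Multiply it by $(u_1-\beta_j)(u_2-\beta'_j)L(u_3)$ and sum over $u_1,u_2,u_3$. This operation sends $\mu_b^{c-2}$ to $A(b)L(b)\mu_b^{c-5}$, and it increases $\ell_1$ norms by a factor of at most $C$. Hence

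$$
\big\|w_i\,\mu_{\beta_i}^{c-5}-w_i'\,\mu_{\beta_i'}^{c-5}\big\|_1\le Ct.
$$

Comparing total masses gives $|w_i-w'_i|\le Ct$. The triangle inequality then gives $w'_i\|\mu^{c-5}_{\beta_i}-\mu^{c-5}_{\beta'_i}\|_1\le Ct$. The $\ell_1$ distance is subadditive over products, $c\le2(c-5)$, and $\eta'_i\le w'_i/\delta$. Therefore

$$
\eta_i'\,\|\mu_{\beta_i}-\mu_{\beta_i'}\|_1\le Ct.
$$

By (2), the function $p-p'-\sum_m(\eta_m-\eta'_m)\mu_{\beta_m}$ equals

$$
\sum_m\Big[\eta'_m(\mu_{\beta_m}-\mu_{\beta'_m})(\mathbf z)+(2z_m-1)\big(w_m\mu^{c-1}_{\beta_m}-w_m'\mu^{c-1}_{\beta_m'}\big)(\mathbf z_{-m})\Big].
$$

At most $2k+2$ of these terms are nonzero, and each has $\ell_1$ norm at most $Ct$ by the bounds above. ∎

The last lemma is a binomial analogue of stability estimates in super-resolution [7, 9, 10]. As in [10], the test function has one oscillating factor for each point to be cancelled.

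**Lemma 5.** *Let $1\le k\le c-1$, and let $\mathcal S$ be a set of $k+1$ classes whose rates are at least $\zeta/c$ apart. For all real coefficients $a_m$,*

$$
\max_{m\in\mathcal S}|a_m|\le\Big(\frac{Cc}{k}\Big)^{k/2}\Big\|\sum_{m\in\mathcal S}a_m\mu_{\beta_m}\Big\|_1.
$$

*Proof.* Fix $i\in\mathcal S$. Assign to the other $k$ classes $m\in\mathcal S$ disjoint blocks $\mathcal B_m$ of $n=\lfloor c/k\rfloor\ge c/(2k)$ coordinates. Put

$$
y_m=\min\{1,\sqrt n\,|\beta_i-\beta_m|\},\qquad\omega_m=\frac{y_m}{n|\beta_i-\beta_m|}\le\frac1{\sqrt n},
$$

and define

$$
F_m(\mathbf z)=\operatorname{Im}\prod_{l\in\mathcal B_m}\big(1+\iota\omega_m(z_l-\beta_m)\big).
$$

Then $|F_m|\le(1+1/n)^{n/2}<2$. The mean of $F_m$ under $\mu_b$ is $\operatorname{Im}(1+\iota\omega_m(b-\beta_m))^n$, which vanishes at $b=\beta_m$. At $b=\beta_i$, the power has modulus at least one, and its argument has absolute value $n\arctan(y_m/n)\in[\pi y_m/4,\,y_m]$. So the mean there has absolute value at least $y_m/2$.

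Let $F=\prod_{m\ne i}F_m$, so that $|F|\le2^k$. The blocks are independent under every $\mu_b$. Integrating $F$ against $\sum_ma_m\mu_{\beta_m}$ therefore gives

$$
|a_i|\,2^{-k}\prod_{m\ne i}y_m\le2^k\Big\|\sum_{m\in\mathcal S}a_m\mu_{\beta_m}\Big\|_1.
$$

The $l$-th nearest rate to $\beta_i$ is at distance at least $l\zeta/(2c)$, and $\sqrt n\,l\zeta/(2c)\le1$ for $l\le k$. Using $k!\ge(k/e)^k$, we obtain

$$
\prod_{m\ne i}y_m\ge k!\Big(\frac{\zeta\sqrt n}{2c}\Big)^k\ge\Big(\frac{\zeta^2k}{8e^2c}\Big)^{k/2}.\qquad∎
$$

### Proof of Theorem 4(a)

Use Lemma 3 to obtain a model, with posterior $\hat{\boldsymbol\eta}$, whose law is within $t$ of $p$. Let $\mathcal S$ be a set of $k+1$ classes that contains the support of $\boldsymbol\eta$. For $m\notin\mathcal S$, Lemma 4 gives $\hat\eta_m\le\hat w_m/\delta\le Ct$, and at most $k+1$ of these entries are nonzero. The second bound of Lemma 4 then yields

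$$
\Big\|\sum_{m\in\mathcal S}(\eta_m-\hat\eta_m)\mu_{\beta_m}\Big\|_1\le Ckt.
$$

By Lemma 5, after enlarging $C$, we have $\|\boldsymbol\eta-\hat{\boldsymbol\eta}\|_\infty\le(Cc/k)^{k/2}t$.

Choose $t=(r/2)(Cc/k)^{-k/2}$ and output a class that maximizes $\hat\eta_m$. Its regret is at most $r$. Since $\log(c/t)\le Ck\log(c/r)$, the sample size in Lemma 3 has the stated form. ∎

### Proof of Theorem 4(b)

Put

$$
B=\frac4{\rho\delta},\qquad B'=\frac{36B}{\rho\zeta},\qquad\tau=\frac{12B\varepsilon}{\rho}.
$$

Choose a constant $\varepsilon_0>0$ such that $(B+1)\varepsilon\le\rho/2$, $\tau\le1/4$ and $B'\varepsilon\le1$ whenever $\varepsilon\le\varepsilon_0$.

*The rule.* Let $t=\varepsilon\exp(-B'^2\varepsilon^2c)/(Cc)$. Use Lemma 3 to find $\hat p$ within $t/2$ of $p$. Call a model with matrix in $\mathcal Q_\zeta$ *plausible* if its law is within $t/2$ of $\hat p$. The rule outputs a class whose regret is at most $\rho-\varepsilon$ in every plausible model. With probability at least $2/3$ the true model is plausible. It remains to show that, in this event, such a class exists.

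By Lemma 4, if the constant in $t$ is large enough, any two plausible models satisfy

$$
\|\mathbf w-\mathbf w'\|_1\le\varepsilon,\qquad\Big\|\sum_m(\eta_m-\eta_m')\mu_{\beta_m}\Big\|_1\le\varepsilon\exp(-B'^2\varepsilon^2c). \tag{12}
$$

*Reduction to two classes.* Suppose that no class works. Let $j$ maximize $w_m$ in some plausible model. Since $j$ fails, there are a plausible model, with parameters $\boldsymbol\eta,\mathbf w,\boldsymbol\beta$, and a class $i$ with $\eta_i-\eta_j>\rho-\varepsilon$.

By (12), $w_i-w_j\le\varepsilon$. Then (5) gives $1-\eta_i-\eta_j\le3\varepsilon/(\rho\Delta)$, and hence $\sum_{m\ne i,j}w_m\le3\varepsilon/\rho$. By (12) again, this sum is at most $4\varepsilon/\rho$ in every plausible model. So every plausible posterior puts mass at most $B\varepsilon$ outside $\{i,j\}$.

Class $i$ also fails. Thus some plausible posterior $\boldsymbol\eta'$ has an entry that exceeds $\eta'_i$ by more than $\rho-\varepsilon>B\varepsilon$. That entry must be $\eta'_j$. The vector $\mathbf a=\boldsymbol\eta-\boldsymbol\eta'$ sums to zero and satisfies $a_i-a_j>2(\rho-\varepsilon)$. Consequently,

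$$
\sum_{m\ne i,j}|a_m|\le2B\varepsilon,\qquad a_i\ge\rho-\varepsilon-B\varepsilon\ge\rho/2. \tag{13}
$$

*A separating statistic.* Let $n=\lfloor c/2\rfloor\ge c/3$ and $\omega=\tau/(n|\beta_i-\beta_j|)$. Then $\omega\le3\tau/\zeta=B'\varepsilon\le1$. Define

$$
F(\mathbf z)=\operatorname{Im}\prod_{l=1}^n\Big(1+\iota\omega(z_{2l-1}-\beta_j)-\omega^2(z_{2l-1}-\beta_j)(z_{2l}-\beta_j)\Big).
$$

Each factor has squared modulus at most $(1+\omega^2)^2+\omega^2\le e^{3\omega^2}$, so $|F|\le\exp(B'^2\varepsilon^2c)$. The mean of $F$ under $\mu_b$ is

$$
G(b)=\operatorname{Im}(1+\iota y-y^2)^n,\qquad y=\omega(b-\beta_j).
$$

We have $G(\beta_j)=0$. Also $|G|\le1$ on $[0,1]$, because $|1+\iota y-y^2|^2=1-y^2+y^4\le1$ for $|y|\le1$.

At $b=\beta_i$ we have $n|y|=\tau$. Put $\xi=\iota y-y^2$, so that $n|\xi|\le\sqrt2\,\tau\le1$. Then $|(1+\xi)^n-1-n\xi|\le(n|\xi|)^2\le2\tau^2$, which gives $|G(\beta_i)|\ge\tau-2\tau^2\ge\tau/2$. By (13),

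$$
\Big|\sum_ma_mG(\beta_m)\Big|\ge\frac{\rho\tau}4-2B\varepsilon=B\varepsilon>\varepsilon.
$$

By (12) and the bound on $|F|$, the same quantity is at most $\varepsilon$. This contradiction shows that a suitable class exists.

*Sample size.* The rule uses $Cc\log(c/t)/t^2$ weak labels. For $\varepsilon_0/\sqrt c\le\varepsilon\le\varepsilon_0$, this is at most $Cc^5\exp(C\varepsilon^2c)$. For smaller $\varepsilon$, run the rule with $\varepsilon_0/\sqrt c$ in place of $\varepsilon$. ∎
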